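# How Far Active Learning Stays Ahead of Passive Learning under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2015) proved that, under Tsybakov noise with exponent $\alpha\in(0,1)$, active learning of any VC class saves a factor of at least about $\varepsilon^{-\min\{\alpha,1-\alpha\}}$ in labels over passive learning. This work determines how far that guarantee extends. We fix the marginal distribution and compare the best active and passive learners for the same class. Among nondegenerate classes with uniform convergence at rate $m^{-\beta}$, the saving that can be guaranteed is $\varepsilon^{-\sigma}$, where
$$\sigma=\min\Big\{\alpha\beta,\ \frac{1-\alpha}{1/\beta+1/\alpha-2}\Big\}.$$
For Donsker classes the exponent is therefore $\alpha\min\{1/2,1-\alpha\}$, which is always positive and always smaller than for VC classes. For Glivenko–Cantelli classes it is zero. The lower bounds come from classes in which each classifier carries a tag that random labels decode almost as well as chosen ones. The matching upper bound converts an arbitrary passive learner into an active one.

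**Keywords:** Active Learning, Tsybakov Noise, Lower Bounds, Donsker Classes, Minimax Analysis

## 1. Introduction

An active learner chooses which points of an unlabeled pool will be labeled, while a passive learner receives labels at random points. A basic question is when this choice is certain to help.

Without noise, it need not help even for intervals on the line (Dasgupta, 2005). Hanneke and Yang (2015) found that Tsybakov noise changes the answer: for every VC class, the minimax label complexity of active learning is polynomially smaller than that of passive learning. Their argument needs very little from the class. It finds the noisy points by repeated querying and then spends few labels on them. One might therefore expect the same saving for every learnable class.

We show that this expectation is false, and we find the exact exponent that survives. A class of infinite VC dimension cannot be learned uniformly over all marginals. We therefore work with a fixed marginal, a setting that Hanneke and Yang left for future study.

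### 1.1 The Prior Literature

Beyond VC classes, savings are known under additional structure. Castro and Nowak (2008) treat smooth decision boundaries under a stronger noise condition. Hanneke (2011) and Koltchinskii (2010) treat general classes under entropy or Rademacher conditions. Their bounds improve on the upper bound for empirical risk minimization when the disagreement coefficient is small, and give no improvement when it is maximal. Comparing two upper bounds also leaves open whether a better passive learner exists for the class at hand.

Comparisons that need no such structure have centered on VC classes. Besides Hanneke and Yang (2015), they include the conversion of passive learners into active ones in the realizable case (Hanneke, 2012), and the improvement of the leading term in agnostic learning (Hanneke, 2025).

On the negative side, Kääriäinen (2006) showed that the exponent of $\varepsilon$ does not improve under arbitrary noise. Kpotufe, Yuan, and Zhao (2022) found no gain for smooth regression functions under a margin condition that allows ties on a set of positive probability. The noise model of Hanneke and Yang excludes both obstructions, and our lower bounds hold within that model.

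### 1.2 Our Contributions

- For each rate of uniform convergence, we construct a class on which active learning saves only $\varepsilon^{-\sigma}$. The saving for VC classes already fails for a Donsker class.
- We prove that every nondegenerate class with that rate enjoys this saving over its own best passive learner. To our knowledge, no positive exponent was previously known for general Donsker classes.
- We construct a Glivenko–Cantelli class with no polynomial saving.
- For classes of VC dimension $d$, we show that fixing the marginal can reduce the saving by the full factor $d$.

### 1.3 Outline

Sections 2 and 3 describe the setting. Section 4 states the results and explains the ideas behind them. Appendix A contains preliminary lemmas, Appendix B proves the lower bounds, and Appendix C proves the upper bound.

## 2. Definitions

Fix a probability space $(\mathcal X,P)$ and a class $\mathbb C$ of measurable classifiers $\mathcal X\to\{-1,1\}$. The distance between $h$ and $g$ is $P(h\ne g)$. A *partial classifier* may also take the value $0$.

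The data are independent pairs $(X_i,Y_i)$ with $X_i\sim P$. A passive learner with budget $n$ sees the first $n$ pairs. An active learner sees the whole sequence $X_1,X_2,\dots$ and adaptively requests at most $n$ labels. Both know $P$, $\mathbb C$, and the noise parameters. Both may randomize and may output any classifier.

We measure uniform convergence by the Rademacher average
$$R_m=\sup_{F\subseteq\mathbb C\text{ finite}}\mathbb E\max_{h\in F}\Big|\frac1m\sum_{i=1}^m\omega_ih(X_i)\Big|,$$
where the $\omega_i$ are independent uniform signs. Under the usual measurability conditions, $\mathbb C$ is Glivenko–Cantelli exactly when $R_m\to0$. Every Donsker class has $R_m=O(m^{-1/2})$ (van der Vaart and Wellner, 1996, Section 2.3).

We call $\mathbb C$ *nondegenerate* if, for some constant $C_0$ and every small $r>0$, it contains two classifiers whose distance lies in $[r,C_0r]$. Every connected class of positive diameter is nondegenerate. The condition excludes finite classes, for instance.

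Throughout, $\varepsilon$ is sufficiently small and $\ell=\ln(1/\varepsilon)$. The symbols $\lesssim$, $\asymp$, and $O$ hide constants depending only on the noise parameters and on the constants in the hypotheses. The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ also hide powers of $\ell$.

## 3. The Noise Model

Write $\mathbb E[Y\mid X=x]=f^\star(x)w(x)$, where $f^\star$ is the Bayes classifier and $w(x)\in[0,1]$ is the *margin*. The excess error of $h$ is
$$\mathcal E(h)=\int_{\{h\ne f^\star\}}w\,dP .$$

Fix $\alpha\in(0,1)$, put $\kappa=\alpha/(1-\alpha)$, and fix $b\ge2^{1+\kappa}$. The model $\mathrm{TN}$ consists of the distributions with marginal $P$, with $f^\star\in\mathbb C$, and with
$$P(w\le s)\le b\,s^\kappa\qquad\text{for all }s>0. \tag{1}$$
This is the condition of Tsybakov (2004). The model $\mathrm{TN}(a,\alpha)$ of Hanneke and Yang corresponds to $b=(1-\alpha)\alpha^\kappa a^{1+\kappa}$, so their range $a\ge4$ is covered.

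By (1), at least half of any set $A$ has margin above $(P(A)/2b)^{1/\kappa}$. Hence
$$\int_Aw\,dP\gtrsim P(A)^{1/\alpha}. \tag{2}$$

Let $\Lambda(\varepsilon)$ be the least budget with which an active learner achieves $\mathcal E\le\varepsilon$ with probability at least $0.9$ throughout $\mathrm{TN}$. Let $\mathcal M(\varepsilon)$ be the same quantity for passive learners. Every nondegenerate class has $\mathcal M(\varepsilon)\gtrsim\varepsilon^{\alpha-2}$ (Lemma 5).

## 4. Main Results

For $\beta\in(0,1/2]$, define
$$\sigma=\begin{cases}\alpha\beta,&\alpha\le1/2,\\[2pt] \dfrac{1-\alpha}{1/\beta+1/\alpha-2},&\alpha>1/2.\end{cases}$$
This equals the minimum in the abstract, and $0<\sigma\le\alpha/2$. All of our examples use the uniform marginal on $[0,1]$.

**Theorem 1.** *For every $\alpha\in(0,1)$ and $\beta\in(0,1/2]$, there are a nondegenerate class with $R_m=O(m^{-\beta})$ and a sequence $\varepsilon_k\to0$ such that, for every fixed $C\ge1$,*
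$$\Lambda(\varepsilon_k)=\tilde\Omega\big(\varepsilon_k^{\sigma}\cdot\varepsilon_k^{\alpha-2}\big)\qquad\text{and}\qquad\mathcal M(\varepsilon_k/C)=\tilde O\big(\varepsilon_k^{\alpha-2}\big).$$
*When $\beta=1/2$, the class is Donsker.*

**Theorem 2.** *Let $\mathbb C$ and $P$ be arbitrary, subject to $R_m=O(m^{-\beta})$. There is a constant $C$ such that*
$$\Lambda(C\varepsilon)=\tilde O\Big(\varepsilon^{\sigma}\big(\mathcal M(\varepsilon)+\varepsilon^{\alpha-2}\big)\Big).$$
*In particular, $\Lambda(C\varepsilon)=\tilde O(\varepsilon^\sigma\mathcal M(\varepsilon))$ if $\mathbb C$ is nondegenerate.*

**Theorem 3.** *For every $\alpha\in(0,1)$, there is a nondegenerate Glivenko–Cantelli class for which $\Lambda(\varepsilon)$ and $\mathcal M(\varepsilon)$ are both $\tilde\Theta(\varepsilon^{\alpha-2})$ as $\varepsilon\to0$.*

**Theorem 4.** *For every $\alpha\in(0,1)$, every small $\varepsilon$, and every $d\ge\ell^3$, there is a class of VC dimension at most $d$ that contains the thresholds and satisfies*
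$$\Lambda(\varepsilon/8)=\tilde\Omega\big(d\,\varepsilon^{-\max\{1,2-2\alpha\}}\big),\qquad\mathcal M(\varepsilon/8)=\tilde O\big(d\,\varepsilon^{-\max\{1,2-2\alpha\}}+\varepsilon^{\alpha-2}\big).$$
*The hidden factors do not depend on $d$.*

**The guaranteed saving.** Theorem 1 shows that Theorem 2 fails with any exponent larger than $\sigma$, whatever the constant $C$. For nondegenerate classes we obtain the following picture, whose first row comes from Hanneke and Yang.

| Family of classes | Best guaranteed exponent of the saving |
|---|---|
| VC classes | $\min\{\alpha,1-\alpha\}$ |
| Donsker classes | $\min\{\alpha/2,\ \alpha(1-\alpha)\}$ |
| Classes with $R_m=O(m^{-\beta})$ | $\sigma$ |
| Glivenko–Cantelli classes | $0$ |

**The dependence on $d$.** Hanneke and Yang (2015, Theorem 5) prove that $\Lambda(\varepsilon)\lesssim d\,\varepsilon^{-\max\{1,2-2\alpha\}}\operatorname{polylog}(d/\varepsilon)$ for every marginal. Passive learning needs order $d\,\varepsilon^{\alpha-2}$ labels for the worst marginal, so their distribution-free saving holds in every dimension, up to logarithms.

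For a fixed marginal, their bound and Lemma 5 guarantee only a saving of about $\varepsilon^{-\min\{\alpha,1-\alpha\}}/d$. Theorem 4 shows that this loss is real. Once $d\ge\varepsilon^{-\min\{\alpha,1-\alpha\}}$, their active upper bound is tight on our example, and a passive learner attains it.

### 4.1 The Strategy behind the Theorems

**Lower bounds.** Each classifier carries a *tag*, which is a sparse random subset of a block of mass $\lambda$. The tag identifies the classifier among $e^{\Theta(K)}$ others.

Tags overlap little, so a distribution satisfying (1) can obscure only a few of them. A passive learner can therefore reduce the class to a short list, and the cost $\varepsilon^{\alpha-2}$ of the final selection is never multiplied by $K$. An active learner saves a factor $1/\lambda$ by staying inside the block. We show that it saves essentially nothing more in reading the tag. Uniform convergence permits $K\approx\lambda^{1-1/\beta}$, and balancing the two passive costs gives $\lambda=\varepsilon^\sigma$.

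**Upper bound.** The active learner first classifies all points outside a set $G$ of mass $\delta=\varepsilon^\sigma$. It would like to run the best passive learner while paying only for labels in $G$. The difficulty is that the passive learner may depend on labels outside $G$, as it does when it reads a tag.

We address this in two steps. First, uniform convergence implies that $f^\star$ is determined, outside some set of mass $\delta$, by a description of moderate length. We can afford to try every description. Second, the passive learner must still succeed if the labels on that undetermined set are weakened to margin $t\approx\delta^{1/\kappa}$. For prediction, revealing a $t^2$ fraction of the labels is as useful as revealing all of them at margin $t$, up to a constant factor in the risk. This fraction can be obtained within the budget, without knowing which description is correct.

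## 5. Conclusions

Under Tsybakov noise, any polynomial rate of uniform convergence guarantees a polynomial advantage for active learning on nondegenerate classes. Uniform convergence alone does not. We determined the best guaranteed exponent at every polynomial rate.

Our results ignore logarithmic factors, so they leave open whether every nondegenerate Glivenko–Cantelli class admits a saving that tends to infinity. The learner in Theorem 2 is not computationally efficient.

## Appendix A. Preliminary Lemmas

### A.1 Two Standard Facts about Passive Learning

**Lemma 5.** *(i) Let $F$ be a finite set of classifiers, and assume (1). With probability at least $1-\zeta$, empirical risk minimization over $F$ on $O(\varepsilon^{\alpha-2}\ln(2|F|/\zeta))$ examples returns $\hat h$ with $\mathcal E(\hat h)\le3\min_F\mathcal E+\varepsilon$.*

*(ii) If $\mathbb C$ is nondegenerate, then $\mathcal M(\varepsilon)\gtrsim\varepsilon^{\alpha-2}$.*

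**Proof.** (i) The loss of $h$ minus the loss of $f^\star$ has mean $\mathcal E(h)$. By (2), its second moment is $O(\mathcal E(h)^\alpha)$. Bernstein's inequality and a union bound put every empirical mean within $\mathcal E(h)/2+\varepsilon/4$ of $\mathcal E(h)$. The claim follows.

(ii) Choose two classifiers at distance $p\asymp\varepsilon^\alpha$ with $p^{1/\alpha}\ge3\varepsilon$. Let either one be $f^\star$, with margin $p^{1/\kappa}$ where they disagree and margin $1$ elsewhere. Both distributions lie in $\mathrm{TN}$, and no classifier has excess error at most $\varepsilon$ under both. Their Kullback–Leibler divergence is $O(p^{1+2/\kappa})=O(\varepsilon^{2-\alpha})$, so Pinsker's inequality gives the bound. ∎

### A.2 Approximate Brackets

Hanneke and Yang use an approximate form of the finite approximation theorem of Adams and Nobel (2012). We need a quantitative substitute that assumes only uniform convergence. Its proof resembles the container method of Kleitman and Winston (1982).

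**Lemma 6.** *Suppose $R_m=O(m^{-\beta})$. Let $u\in(0,1]$ and $\tau\in(0,1/2)$.*

*(i) $\mathbb C$ has a $\tau$-cover of log-cardinality $O(\tau^{1-1/\beta}\ln(1/\tau))$.*

*(ii) There is a family $\mathcal B$ of partial classifiers, each with $P(f=0)\le u$, such that every $h\in\mathbb C$ has some $f\in\mathcal B$ with $P(f=-h)\le\tau$. Moreover, $\ln|\mathcal B|\lesssim u^{1-1/\beta}\ln(1/\tau)$.*

**Proof.** Choose $m\lesssim u^{-1/\beta}$ with $R_m\le u/4$, and put $k=\lceil um\rceil$. For a finite nonempty $V\subseteq\mathbb C$, let $D(V)$ be the set of points at which each label is given by more than a $\tau$ fraction of $V$.

We claim that every finite nonempty $F\subseteq\mathbb C$ has a subset $V$ with $|V|\ge\tau^k|F|$ and $P(D(V))\le u$.

Suppose not. Start with $V=F$ and process $(X_i,\omega_i)$ for $i=1,\dots,m$. If $X_i\in D(V)$ and fewer than $k$ restrictions have been made, restrict $V$ to the classifiers with $h(X_i)=\omega_i$. We always have $|V|\ge\tau^k|F|$, and so $P(D(V))>u$. The number $N$ of restrictions therefore satisfies $\mathbb EN\ge um\Pr(N<k)$. Also $\mathbb EN\ge k\Pr(N=k)$. Adding these gives $\mathbb EN\ge um/2$.

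Let $h$ be the first member of the final $V$ in a fixed ordering. Each restriction contributes $1$ to $\sum_i\omega_ih(X_i)$. Whether step $i$ makes a restriction does not depend on $\omega_i$, and if it makes none then $h$ does not depend on $\omega_i$. The other steps thus contribute zero in expectation. Hence $R_m\ge u/2$, a contradiction.

Given $V$ from the claim, let $f$ be $0$ on $D(V)$ and the majority label of $V$ elsewhere. The average of $P(f=-h)$ over $V$ is at most $\tau$. So at least $\tau^k|F|/2$ members of $F$ satisfy $P(f=-h)\le2\tau$.

When $u=\tau$, these members are within $5\tau$ of each other. A set with all pairwise distances above $5\tau$ therefore has at most $2\tau^{-k}$ members, and a maximal such set is a $5\tau$-cover.

For general $u$, let $F$ be this cover. Repeatedly construct $f$ and delete the members with $P(f=-h)\le2\tau$. This ends within $1+2\tau^{-k}\ln|F|$ rounds. Every $h\in\mathbb C$ then has an $f$ with $P(f=-h)\le7\tau$. Replacing $\tau$ by $\tau/7$ proves both parts. ∎

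### A.3 Flips and Erasures

Let $B\in\{-1,1\}^m$ and $t\in(0,1)$. Obtain $B'$ by flipping each coordinate independently with probability $(1-t)/2$. Obtain $B''$ by keeping each coordinate independently with probability $t^2$ and erasing it otherwise.

The variance comparison in the next proof is known; see Makur and Polyanskiy (2018) and Abbe and Boix-Adserà (2020). We derive from it a statement about minimax risk.

**Lemma 7.** *Let each $\theta\in\Theta$ specify a classifier $f_\theta$, a weight $w_\theta:\mathcal X\to[0,1]$, and a law for a pair $(O,B)$. Suppose that one finite measure dominates all these laws. Define the risk of a rule with output $\hat h$ as $\mathbb E_\theta\int_{\{\hat h\ne f_\theta\}}w_\theta\,dP$.*

*If some rule based on $(O,B')$ has risk at most $r$ for every $\theta$, then some rule based on $(O,B'')$ has risk at most $4r$ for every $\theta$.*

**Proof.** Let $\phi$ be any bounded variable such that the flips and erasures are independent of $(\phi,O,B)$. We first show that
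$$\mathbb E\operatorname{Var}(\phi\mid O,B'')\le\mathbb E\operatorname{Var}(\phi\mid O,B'). \tag{3}$$
Replace the channels one coordinate at a time. At coordinate $i$, condition on $O$ and on the outputs at all other coordinates. Write $\mathbb E[\phi\mid B_i]=c_0+c_1B_i$. Observing $B_i''$ reduces the expected variance of $\phi$ by $t^2c_1^2\operatorname{Var}(B_i)$. Observing $B_i'$ reduces it by $t^2c_1^2\operatorname{Var}(B_i)^2/\operatorname{Var}(B_i')$. Since $\operatorname{Var}(B_i')=1-t^2(\mathbb EB_i)^2\ge\operatorname{Var}(B_i)$, inequality (3) follows.

Now fix a finitely supported prior on $\Theta$ and a point $x$. Reweight the prior in proportion to $w_\theta(x)$, ignoring points of zero total weight. Put $\phi=\mathbf 1[f_\theta(x)=1]$, and let $p$ be its posterior mean. The least probability of error in predicting $\phi$ is $\mathbb E\min\{p,1-p\}$, which lies between $\mathbb E\,p(1-p)$ and twice that value. By (3), it at most doubles when $B''$ replaces $B'$. Undoing the normalization and integrating over $x$, we find that the Bayes risk given $(O,B'')$ is at most $2r$.

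Represent a randomized rule by its probability of predicting $1$, as a function of the data and $x$. These functions form a convex, weak-$*$ compact subset of $L^\infty$. The risk at each $\theta$ is affine and weak-$*$ continuous on it. The minimax theorem (Sion, 1958) therefore gives one such rule with risk at most $2r$ for every $\theta$. Thresholding it at $1/2$ at most doubles the risk. ∎

### A.4 Repeated Queries

In the *repeated-query model*, the learner draws at most $N$ independent points from $P$, with $N$ fixed in advance. It may request independent labels of mean $f^\star(x)w(x)$ at any drawn point, as often as its budget allows. Here $f^\star\in\mathbb C$, and $w$ satisfies (1) with $b'=2^{1+\kappa}b$ in place of $b$.

Simulating such queries within the cells of a partition is an idea of Hanneke and Yang, who build on Kääriäinen (2006).

**Lemma 8.** *Suppose $\mathbb C$ has finite covers at every scale. If $n$ labels suffice in the repeated-query model for excess error $\varepsilon$ with probability $0.95$, then $\Lambda(3\varepsilon)\le n$.*

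**Proof.** Let $\Pi$ be the finite partition generated by a $\tau$-cover. Let $g$ be a member of the cover within $\tau$ of $f^\star$, and put $\bar w=\mathbb E[w\mid\Pi]$. Markov's inequality within each cell gives $P(\bar w\le s)\le2P(w\le2s)\le b's^\kappa$. Thus $(f^\star,\bar w)$ belongs to the repeated-query model.

Use the first $N$ pool points as the drawn points. Answer each query at $x$ with the label of a new pool point in the cell of $x$. Both $\mathbb E[Y\mid\Pi]$ and $f^\star\bar w$ are within $2\tau$ of $g\bar w$ in $L_1(P)$. By coupling $n$ potential answers at each drawn point, we can make the simulation agree with a run on $(f^\star,\bar w)$ except with probability $2Nn\tau$.

Given the output $h$, return its $P$-majority value $\bar h$ on each cell. Then
$$\mathcal E(\bar h)\le\tau+\int_{\{\bar h\ne g\}}\bar w\,dP\le\tau+2\int_{\{h\ne g\}}\bar w\,dP\le3\tau+2\int_{\{h\ne f^\star\}}\bar w\,dP .$$
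A sufficiently small $\tau$ completes the proof. ∎

## Appendix B. Proofs of the Lower Bounds

In this appendix, $P$ is uniform on $[0,1]$, and we identify a classifier with its positive set.

### B.1 Tagged Families

**Proposition 9.** *Let $\varepsilon^{\alpha/2}\le\lambda\le1/\ell$, and let $K\ge\ell^2$ be an integer. Let $S$ be either of*
$$\text{(I)}\ \ S=\lambda^{2-1/\alpha}/\varepsilon,\qquad\qquad\text{(II)}\ \ S=\varepsilon^{2\alpha-2}.$$
*There is a family $\mathcal F$ of at most $e^{2K}$ subsets of $[0,2\lambda)$ with the following properties.*

*(i) Every class containing $\mathcal F$ has $\Lambda(\varepsilon/8)\gtrsim KS/\ell$.*

*(ii) A passive procedure using $O(KS/\lambda)$ examples outputs a list of at most $\varepsilon^{-2}$ classifiers. Whenever (1) holds and $f^\star\in\mathcal F$, the list contains $f^\star$ with probability at least $0.99$.*

*(iii) In case (I), every member of $\mathcal F$ has mass at most $2\varepsilon\lambda^{-1/\kappa}$.*

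The construction assigns many random tags to each message, as in the wiretap codes of Wyner (1975). Inequality (6) below is a soft-covering estimate of the kind studied by Cuff (2016).

**Proof.** Put
$$t=\lambda^{1/\kappa},\qquad\gamma=\varepsilon^{1-\alpha},\qquad\xi=\frac1{St^2},\qquad n=\lfloor c_0KS/\ell\rfloor,$$
where $c_0>0$ is a small constant. We have $\sqrt\gamma\le t\le1/2$ and $S\le\varepsilon^{-2}$, so $\xi\ge\varepsilon^2$. In case (I), $\lambda\xi t=\varepsilon$ and $\xi/t\le\varepsilon^{\alpha/2}$. In case (II), $\xi/t=\gamma^2/t^3\le\sqrt\gamma$. In both cases,
$$\xi/t\to0\quad\text{as }\varepsilon\to0,\ \text{uniformly in }\lambda. \tag{4}$$

*The construction.* Choose $V\subseteq\{0,1\}^K$ with $|V|\ge e^{K/8}$ and pairwise Hamming distances above $K/4$. A greedy choice works, because Hoeffding's inequality shows that a ball of radius $K/4$ holds at most an $e^{-K/8}$ fraction of the cube.

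Divide $[0,\lambda)$ into $Z=\lceil100K/\xi^2\rceil$ equal cells. Let $T^\circ$ be a random union of cells that includes each cell independently with probability $\xi$. For $v\in V$ and $1\le i\le N=\lceil e^K\rceil$, let the tags $T_{v,i}$ be independent copies of $T^\circ$.

In case (I), $\mathcal F$ consists of the tags. In case (II), divide $[\lambda,\lambda+\varepsilon^\alpha)$ into $K$ equal intervals, and let $A_v$ be the union of those indicated by $v$. Then $\mathcal F$ consists of the sets $T_{v,i}\cup A_v$.

We require two properties of the tags. First, all tags $T,T'$ with distinct indices should satisfy
$$\lambda\xi/2\le P(T)\le2\lambda\xi,\qquad P(T\cap T')\le2\lambda\xi^2. \tag{5}$$
By Chernoff bounds, this fails with probability at most $3e^{4K}e^{-12K}$.

For the second property, a *record* $\pi$ is a sequence of at most $n$ pairs $(z_j,y_j)$, each consisting of a cell and a label. Write $T(z)=1$ if $z\subseteq T$, and $T(z)=-1$ otherwise. Define
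$$L_\pi(T)=\prod_j\frac{1+t\,y_jT(z_j)}2,\qquad\bar L_\pi=\mathbb EL_\pi(T^\circ),$$
$$D_\pi(T)=\frac{L_\pi(T)}{\bar L_\pi}\,\mathbf 1\big[L_\pi(T)\le e^{K/4}\bar L_\pi\big].$$
We require that
$$\frac1N\sum_{i=1}^ND_\pi(T_{v,i})\ge\mathbb ED_\pi(T^\circ)-0.1\qquad\text{for all }v\text{ and }\pi. \tag{6}$$
By Hoeffding's inequality, each pair $(v,\pi)$ violates this with probability at most $\exp(-e^{K/2}/50)$. There are at most $2^K(2Z+1)^n$ pairs. Since $1/\varepsilon\le e^{\sqrt K}$, this number is at most $\exp(e^{O(\sqrt K)})$.

We can therefore fix tags that satisfy (5) and (6). Part (iii) follows from (5).

*Proof of (ii).* Fix any distribution satisfying (1) with $f^\star\in\mathcal F$. Call a tag $T$ *weak* if $\int_Tw\,dP\le c_1\lambda\xi t$. Let $J=\lceil1/(8\xi)\rceil$, so that $1/8\le J\xi\le1/4$.

Suppose there were $J$ weak tags. By (5), their union $A$ would satisfy
$$P(A)\ge\lambda(J\xi/2-J^2\xi^2)\ge\lambda/32,\qquad\int_Aw\,dP\le c_1\lambda t/4=c_1\lambda^{1/\alpha}/4 .$$
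This contradicts (2) when the constant $c_1$ is small. So fewer than $J$ tags are weak.

The tag $T^\star$ of $f^\star$ has $\mathbb E[Y\mathbf 1_{T^\star}(X)]\ge0$. By (4) and (5), every other tag $T$ that is not weak has
$$\mathbb E[Y\mathbf 1_T(X)]\le-\int_Tw\,dP+2P(T\cap T^\star)\le-c_1\lambda\xi t/2 .$$
Each variable $Y\mathbf 1_T(X)$ has variance at most $2\lambda\xi$. By Bernstein's inequality, $O(K/(\lambda\xi t^2))=O(KS/\lambda)$ examples estimate all these means with error below $c_1\lambda\xi t/4$, with probability at least $0.99$.

List the classifiers whose tags have empirical mean at least $-c_1\lambda\xi t/4$. Output the empty list if there are more than $J$ of them. On the event above, the list consists of $f^\star$ and some classifiers with weak tags. Since $J\le\varepsilon^{-2}$, this proves (ii).

*Proof of (i).* Choose $(v,i)$ uniformly, and let $f^\star$ be the corresponding member of $\mathcal F$. Use margin $t$ on $[0,\lambda)$. In case (II), use margin $\gamma$ on $[\lambda,\lambda+\varepsilon^\alpha)$. Use margin $1$ elsewhere. Since $\lambda=t^\kappa$ and $\varepsilon^\alpha=\gamma^\kappa$, we have $P(w\le s)\le2s^\kappa$. These distributions therefore lie in $\mathrm{TN}$.

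An output with excess error at most $\varepsilon/8$ determines $v$. In case (I), it is within $\lambda\xi/8$ of $f^\star$, and distinct tags are more than $\lambda\xi/2$ apart. In case (II), it is within $\varepsilon^\alpha/8$ of $f^\star$, and distinct sets $A_v$ are more than $\varepsilon^\alpha/4$ apart. It suffices to show that no learner with $n$ labels finds $v$ with probability $0.9$. We may assume that the learner never requests the same pool point twice.

Compare this *real* experiment with an *ideal* one, in which the tag is a fresh copy of $T^\circ$, independent of $v$. In Steps 1 and 2, condition on $v$, on the unlabeled pool, and on the learner's randomness. The sequence $o$ of answers then determines all the queries.

*Step 1: the ideal experiment reveals little about the tag.* We claim that
$$I(T^\circ;o)\lesssim n\xi t^2\ell. \tag{7}$$
Let $q_z$ be the posterior probability that the cell $z$ belongs to $T^\circ$. As soon as $q_z\ge2\xi$, disclose the membership of $z$ and freeze $q_z$ at its value just before disclosure. Adding the disclosures to $o$ can only increase the mutual information. The posterior is always a product measure over cells, and only queries in undisclosed cells carry information about $T^\circ$.

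Such a query has $q_z<2\xi$. Comparing with the law of a label from a cell outside the tag, we see that its conditional mutual information is at most
$$q_z\,t\ln\frac{1+t}{1-t}\le6\xi t^2 .$$
By Bayes' rule, the query changes $q_z$ by at most $4tq_z\le8t\xi$.

The frozen processes $q_z$ are martingales starting at $\xi$, and each query changes at most one of them. At the end of the run, therefore,
$$\mathbb E\sum_z(q_z-\xi)^2\le64nt^2\xi^2 .$$
It follows that the expected number of disclosures is at most $64nt^2$. A disclosed bit has posterior probability at most $6\xi$, and hence entropy $O(\xi\ell)$. The chain rule now gives (7). For small $c_0$, we obtain $I(T^\circ;o)\le K/50$.

*Step 2: the two experiments are close.* Let $\pi$ be the record of those queries in $o$ that fall in $[0,\lambda)$. The probability of $o$ is $p(o)\bar L_\pi$ in the ideal experiment and $p(o)N^{-1}\sum_iL_\pi(T_{v,i})$ in the real one. The common factor $p(o)$ accounts for the other queries. By (6), the total variation distance between the two laws is at most
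$$\sum_op(o)\bar L_\pi\big(1.1-\mathbb ED_\pi(T^\circ)\big)=0.1+\Pr_{\rm ideal}\Big(\ln\frac{L_\pi(T^\circ)}{\bar L_\pi}>\frac K4\Big).$$
The logarithm has mean $I(T^\circ;o)$. Its negative part has mean at most $1$, because $\mathbb E_{\rm ideal}[\bar L_\pi/L_\pi(T^\circ)]=1$. By Markov's inequality, the last probability is at most $4(K/50+1)/K\le0.1$. The distance is thus at most $0.2$.

*Step 3: the ideal experiment hides $v$.* Now condition on $T^\circ$ in place of $v$. In case (I), the answers are independent of $v$. In case (II), only answers in $[\lambda,\lambda+\varepsilon^\alpha)$ depend on $v$, and each has divergence at most $\gamma^2$ from a fair sign. They carry information at most $n\gamma^2\le K/20$ about $v$.

In either case, Fano's inequality bounds the ideal probability of finding $v$ by
$$\frac{K/20+\ln2}{K/8}<0.5 .$$
By Step 2, the real probability is below $0.7$. Hence $\Lambda(\varepsilon/8)>n$. ∎

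### B.2 Proofs of Theorems 1, 3, and 4

Define
$$\Psi(u)=\begin{cases}\varepsilon^{2\alpha-2},&\alpha\le1/2,\\ u^{2-1/\alpha}/\varepsilon,&\alpha>1/2.\end{cases}$$
The definition of $\sigma$ says exactly that
$$u^{-1/\beta}\Psi(u)=\varepsilon^{\alpha-2}\qquad\text{at }u=\varepsilon^\sigma. \tag{8}$$
Each class below includes the thresholds $[0,s)$ for $0\le s\le1$, and is therefore nondegenerate. Let $\mathcal G_\varepsilon$ be the set of thresholds for which $s$ is a multiple of $\varepsilon^2$. It includes the empty set.

**Proof of Theorem 1.** Take a decreasing sequence $\varepsilon_k$, and write $\ell_k=\ln(1/\varepsilon_k)$. Let $\mathcal F_k$ be the family from Proposition 9 with $\varepsilon=\varepsilon_k$ and
$$\lambda_k=\varepsilon_k^\sigma,\qquad K_k=\big\lceil\lambda_k^{1-1/\beta}/\ell_k\big\rceil,\qquad S_k=\Psi(\lambda_k).$$
Choose the sequence recursively so that
$$\sum_{j<k}|\mathcal F_j|\le1/\varepsilon_k,\qquad2\lambda_{k+1}\le\varepsilon_k^2,\qquad\ell_k^{-\beta}\le2^{-k}.$$
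Let $\mathbb C$ consist of the thresholds and all the families $\mathcal F_k$.

By (8), $K_kS_k=\tilde\Theta(\lambda_k\varepsilon_k^{\alpha-2})$. Proposition 9(i) therefore gives the required lower bound at accuracy $\varepsilon_k/8$.

For the passive bound, form the list for $\mathcal F_k$ from $\tilde O(\varepsilon_k^{\alpha-2})$ examples. Add to it $\mathcal G_{\varepsilon_k}$ and all $\mathcal F_j$ with $j<k$. Members of later families are within $\varepsilon_k^2$ of the empty set. So, for every target, with probability at least $0.99$ we have $O(\varepsilon_k^{-2})$ classifiers, one of which is within $\varepsilon_k^2$ of $f^\star$. Lemma 5(i), applied to a fresh sample, gives $\mathcal M(\varepsilon_k/(8C))=\tilde O(\varepsilon_k^{\alpha-2})$.

It remains to check uniform convergence. All members of $\mathcal F_k$ lie in $[0,2\lambda_k)$. Apply the maximal inequality for finitely many sub-Gaussian variables, conditionally on the sample, and then Jensen's inequality. Together with the trivial bound $2\lambda_k$, this gives
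$$\mathbb E\max_{A\in\mathcal F_k}\Big|\frac1m\sum_i\omega_i\mathbf 1_A(X_i)\Big|\lesssim\lambda_k\min\Big\{1,\sqrt{\frac{K_k}{\lambda_km}}\Big\}\le\lambda_k\Big(\frac{K_k}{\lambda_km}\Big)^\beta\lesssim2^{-k}m^{-\beta}.$$
Summing over $k$ and adding the thresholds gives $R_m=O(m^{-\beta})$.

When $\beta=1/2$, symmetrization shows that the normalized empirical process on $\bigcup_{k\ge j}\mathcal F_k$ has expected supremum $O(2^{-j})$, uniformly in $m$. The rest of $\mathbb C$ is a VC class. The process on $\mathbb C$ is therefore asymptotically tight, so $\mathbb C$ is Donsker. Renaming $\varepsilon_k/8$ as $\varepsilon_k$ completes the proof. ∎

**Proof of Theorem 3.** For all large $k$, take $\mathcal F_k$ from case (I) with $\varepsilon_k=2^{-k}$, $\lambda_k=1/\ell_k$, and $K_k=\lceil\varepsilon_k^{\alpha-1}\rceil$. Let $\mathbb C$ consist of these families and the thresholds. For each $j$, the class is a VC class together with some subsets of $[0,2\lambda_j)$. Hence $\limsup_mR_m\lesssim\lambda_j$ for every $j$, and $\mathbb C$ is Glivenko–Cantelli.

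Both $K_kS_k$ and $K_kS_k/\lambda_k$ are $\tilde\Theta(\varepsilon_k^{\alpha-2})$. Choosing $k$ with $\varepsilon\le\varepsilon_k/8<2\varepsilon$ gives $\Lambda(\varepsilon)=\tilde\Omega(\varepsilon^{\alpha-2})$.

By Proposition 9(iii), only $O(\ell)$ families contain a set of mass above $\varepsilon/6$, and each of them has $\varepsilon_k=\tilde\Omega(\varepsilon)$. Form their lists, add $\mathcal G_\varepsilon$, and apply Lemma 5(i). Only the list for the family containing $f^\star$ needs to succeed. This gives $\Lambda(\varepsilon)\le\mathcal M(\varepsilon)=\tilde O(\varepsilon^{\alpha-2})$. ∎

**Proof of Theorem 4.** Take $\mathcal F$ with $\lambda=1/\ell$, $K=\lfloor d/5\rfloor$, and $S=\Psi(\lambda)$, and add the thresholds. If the class shatters $k$ points, then $2^k\le e^{2K}+k+1$, so $k\le d$. We have $S=\tilde\Theta(\varepsilon^{-\max\{1,2-2\alpha\}})$. The active bound is Proposition 9(i). The passive bound follows by applying Lemma 5(i) to the list together with $\mathcal G_\varepsilon$. ∎

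## Appendix C. Proof of the Upper Bound

By Lemmas 6(i) and 8, we may work in the repeated-query model.

Run the optimal passive learner on $\lceil\ell\rceil$ independent samples, and select among its outputs by Lemma 5(i) with $\zeta=\varepsilon$. This gives a passive learner $\mathcal A$ with *expected* excess error at most $6\varepsilon$ throughout $\mathrm{TN}$. Its sample size $m$ can be taken to satisfy
$$\varepsilon^{\alpha-2}\le m\lesssim\ell\big(\mathcal M(\varepsilon)+\varepsilon^{\alpha-2}\big).$$
By Lemmas 5(i) and 6(i), $m$ is bounded by a power of $1/\varepsilon$. Put
$$\delta=\varepsilon^\sigma,\qquad K=\delta^{1-1/\beta},\qquad t=2\delta^{1/\kappa}.$$
By (8), $K\Psi(\delta)\le\delta m$. We will achieve excess error $O(\varepsilon)$ with $\tilde O(\delta m)$ labels.

### C.1 Two Subroutines

The first subroutine is a version of the truncated sequential test of Hanneke and Yang. Its parameter $\gamma\le1$ is a power of two, and $L$ is a large constant multiple of $\lceil\ell\rceil$.

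> **Test$(x,\gamma)$.** For $s=1,\frac12,\frac14,\dots,\gamma$, average $L/s^2$ new labels at $x$. If the average has absolute value at least $s$, stop and return $s$ times its sign. If this never happens, return $0$.
>
> **Vote$(x,j)$.** Request labels at $x$ until their sum reaches $\pm j$. Return its sign.

An average in Test deviates from its mean by $s/2$ or more with probability at most $2e^{-L/8}$. For the analysis, replace each such average by its mean. The algorithm computes at most a fixed power of $1/\varepsilon$ averages, regardless of $L$. For a suitable $L$, the replacement therefore changes the run with probability at most $0.01$.

After the replacement, calls still use independent randomness, and the output $z$ always has these properties:

- If $z\ne0$, then its sign is $f^\star(x)$ and $|z|/2\le w(x)\le3|z|$.
- If $z=0$, then $w(x)<2\gamma$.
- The call uses $O(\ell\max\{w(x),\gamma\}^{-2})$ labels.

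Suppose we draw $X\sim P$ and run Test only when $X\in U$, where $P(U)\le u$. Grouping points by their margin bounds the expected number of labels by
$$O\Big(\ell\sum_{s\in\{1,1/2,\dots,\gamma\}}s^{-2}\min\{u,s^\kappa\}\Big). \tag{9}$$

By the gambler's ruin formulas, Vote uses at most $j^2$ labels in expectation. Its output has mean $f^\star(x)\psi_j(w(x))$, where
$$\psi_j(w)=\tanh(j\operatorname{artanh}w)\ge\max\big\{w,\ \tfrac12\min\{1,jw\}\big\}. \tag{10}$$

We say that $\hat a$ *estimates $a$ at resolution $r$* if $\hat a\lesssim a+r$ and $a\lesssim\hat a+r$.

**Lemma 10.** *Let $P(U)\le u$, and let $F$ be a finite family of partial classifiers. Put $W_f=U\cap\{f=-f^\star\}$. Each of the following can be done simultaneously for all $f\in F$, with failure probability at most $\varepsilon$.*

*(i) Estimate $\int_{W_f}w\,dP$ at resolution $\varepsilon/\ell$, using $\tilde O((1+\ln|F|)\Psi(u))$ labels in expectation.*

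*(ii) If $\kappa>2$, estimate $P(W_f)$ at resolution $r\in[1/(m\ell),1]$, using $\tilde O((1+\ln|F|)u^{1-2/\kappa}/r)$ labels in expectation.*

**Proof.** (i) Choose a power of two $\gamma_*\asymp(\varepsilon/\ell)^{1-\alpha}$. For $\gamma=1,\frac12,\dots,\gamma_*$, let
$$p_\gamma(f)=\Pr\big(X\in U,\ f(X)\,\mathrm{Test}(X,\gamma)=-\gamma\big).$$
The sum $\sum_\gamma\gamma p_\gamma(f)$ equals $\mathbb E\big[|\mathrm{Test}(X,\gamma_*)|\,\mathbf 1_{W_f}(X)\big]$. It estimates $\int_{W_f}w\,dP$ at resolution $\varepsilon/\ell$, because points with $w<2\gamma_*$ contribute $O(\gamma_*^{1+\kappa})=O(\varepsilon/\ell)$ to that integral.

By Chernoff bounds, $O((\ln|F|+\ell)\gamma\ell^2/\varepsilon)$ independent draws estimate every $p_\gamma(f)$ at resolution $\varepsilon/(\gamma\ell^2)$, with failure probability at most $\varepsilon^2$. Summing these estimates with weights $\gamma$ gives the required accuracy.

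Apply (9) and use $\gamma\le s$. The expected cost is
$$\tilde O\Big((1+\ln|F|)\max_{\gamma_*\le s\le1}\frac{\min\{u,s^\kappa\}}{\varepsilon s}\Big).$$
If $\kappa\le1$, the maximum is at most $\gamma_*^{\kappa-1}/\varepsilon=\tilde O(\Psi(u))$. If $\kappa>1$, it is at most $u^{1-1/\kappa}/\varepsilon=\Psi(u)$.

(ii) Choose $\gamma\asymp r^{1/\kappa}$ with $b'(2\gamma)^\kappa\le r$. The probability that $X\in U$ and $f(X)\,\mathrm{Test}(X,\gamma)<0$ lies between $P(W_f)-r$ and $P(W_f)$. Estimate it from $O((\ln|F|+\ell)/r)$ draws. For $\kappa>2$, every term of the sum in (9) is at most $u^{1-2/\kappa}$. ∎

### C.2 Stage 1: Classifying All but a Small Set

Let $I=\lceil\log_2(1/\delta)\rceil$ and $\tau=\varepsilon/(m\ell)$. For $1\le i\le I$, let $\mathcal B_i$ be the family from Lemma 6(ii) with $u=2^{-i}$.

Start with $U_0=\mathcal X$. In round $i$, apply Lemma 10(i) to $U_{i-1}$ and $\mathcal B_i$. If $\kappa>2$, also apply Lemma 10(ii) with $r=K/(t^2m\ell)$. This $r$ is at most $1$, because $K/m\le\varepsilon\delta^{1/\kappa}\le t^2$.

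Some $f\in\mathcal B_i$ has $P(f=-f^\star)\le\tau$, and $\tau$ is below each resolution used. We can therefore choose $f_i\in\mathcal B_i$ whose estimates are all at most a constant times their resolutions. If no such choice exists, the algorithm stops. Set $\hat f=f_i$ on $U_{i-1}\cap\{f_i\ne0\}$, and put $U_i=U_{i-1}\cap\{f_i=0\}$.

Then $P(U_i)\le2^{-i}$, so $G=U_I$ has mass at most $\delta$. If all estimates succeed, summing over the rounds gives
$$\int_{G^c\cap\{\hat f\ne f^\star\}}w\,dP\lesssim\varepsilon, \tag{11}$$
and, when $\kappa>2$,
$$P\big(G^c\cap\{\hat f\ne f^\star\}\big)\lesssim\frac K{t^2m}. \tag{12}$$

In a round with $u=2^{-i}$, the two estimates cost $\tilde O(u^{1-1/\beta}\Psi(u))$ and $\tilde O(u^{2-1/\beta-2/\kappa}t^2m/K)$ labels. Since $1/\beta\ge2$, both expressions are nonincreasing in $u$. At $u\asymp\delta$, both are $\tilde O(\delta m)$.

### C.3 Stage 2: Obtaining a List from the Passive Learner

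Condition on Stage 1. Choose a constant integer $j_0\ge2(b')^{1/\kappa}$, put $j=\lceil j_0/t\rceil$, and choose a power of two $\gamma\asymp t$.

**An auxiliary experiment.** Draw new points $X_1,\dots,X_m$. Let $O$ consist of these points and the values $\mathrm{Vote}(X_i,j_0)$ for $X_i\in G$. Define $B\in\{-1,1\}^m$ as follows.

- If $X_i\in G$, then $B_i=1$.
- If $X_i\notin G$ and $\kappa\le2$, run $\mathrm{Test}(X_i,\gamma)$. Let $B_i$ be its sign if it is nonzero, and $\mathrm{Vote}(X_i,j)$ otherwise.
- If $X_i\notin G$ and $\kappa>2$, then $B_i=f^\star(X_i)$.

Outside $G$, the conditional mean of $B_i$ is $f^\star(X_i)\psi(X_i)$ for some function $\psi\ge\psi_j(w)$. Let $B'$ and $B''$ be the flipped and erased versions of $B$ from Section A.3.

Fix $f\in\mathcal B_I$. Let $\Theta_f$ be the set of pairs $(f^\star,w)$ in the repeated-query model with $P(f=-f^\star)\le\tau$.

**Lemma 11.** *There is a rule $\mathcal D_{G,f}$ based on $(O,B'')$ whose output $h$ satisfies*
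$$\mathbb E\int_{G\cap\{h\ne f^\star\}}w\,dP\le28\varepsilon\qquad\text{throughout }\Theta_f .$$

**Proof.** We first give a rule based on $(O,B')$. Let $D=\{f=0\}\setminus G$. Label $X_i$ by its vote if $X_i\in G$, by $B_i'$ if $X_i\in D$, and by $f(X_i)$ otherwise. Run $\mathcal A$ on this sample.

Using $f^\star(X_i)$ in place of $f(X_i)$ in the last case changes the sample with probability at most $m\tau\le\varepsilon$. After this change, the examples are independent draws from a distribution with marginal $P$, Bayes classifier $f^\star$, and margin
$$w'=\begin{cases}\psi_{j_0}(w)&\text{on }G,\\ t\psi&\text{on }D,\\ 1&\text{elsewhere.}\end{cases}$$

We check that this distribution satisfies (1) with the original constant $b$. For $s\ge1/2$ there is nothing to prove, since $bs^\kappa\ge1$. Let $s<1/2$. By (10), $w'\ge\frac12\min\{1,j_0w\}$ on $G$ and $w'\ge\frac12\min\{t,j_0w\}$ on $D$. So $w'(x)\le s$ requires one of the following:

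- $j_0w(x)\le2s$. This set has mass at most $b'(2s/j_0)^\kappa\le s^\kappa$.
- $x\in D$ and $t/2\le s$. In this case $P(D)\le\delta=(t/2)^\kappa\le s^\kappa$.

Hence $P(w'\le s)\le2s^\kappa\le bs^\kappa$, and the guarantee of $\mathcal A$ applies.

Since $w'\ge w$ on $G$, our rule has risk at most $7\varepsilon$ for the weight $w\mathbf 1_G$, throughout $\Theta_f$. The laws of $(O,B)$ are dominated by the product of $P^m$ and a finite counting measure. Lemma 7 now gives the result. ∎

There are finitely many possible pairs $(G,f)$, so all the rules can be fixed in advance. Their input $(O,B'')$ does not depend on $f$.

**Forming the list.** The learner draws the points and the erasure pattern. It obtains $O$ with at most $j_0^2\delta m$ labels in expectation. It then proceeds according to the value of $\kappa$.

*If $\kappa\le2$,* it generates $B_i$ only at the coordinates that are not erased. By (9), Test costs $\tilde O(t^{\kappa-2})$ labels per coordinate in expectation. Vote is called only where $w<2\gamma$, so it costs $O(j^2\gamma^\kappa)=O(t^{\kappa-2})$ per coordinate. The expected total is
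$$\tilde O(t^2m\cdot t^{\kappa-2})=\tilde O(\delta m).$$
The learner lists $\mathcal D_{G,f}(O,B'')$ for every $f\in\mathcal B_I$.

*If $\kappa>2$,* it requests no more labels in this stage. By (12), the values $\hat f(X_i)$ differ from $B_i$ at $O(K)$ of the unerased coordinates outside $G$, in expectation. With probability at least $0.99$, they differ at no more than $C_1K$ of them, for a constant $C_1$. The learner enumerates all corrections of at most $C_1K$ coordinates, of which there are at most $(m+1)^{C_1K}$. It applies every rule $\mathcal D_{G,f}$ to $O$ and each resulting candidate for $B''$.

In both cases, the list $F$ has $\ln|F|=\tilde O(K)$. The true pair $(f^\star,w)$ lies in $\Theta_f$ for some $f\in\mathcal B_I$. By Lemma 11 and Markov's inequality, with probability at least $0.98$ some $h\in F$ satisfies
$$\int_{G\cap\{h\ne f^\star\}}w\,dP\lesssim\varepsilon. \tag{13}$$

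### C.4 Stage 3: Selecting from the List

Apply Lemma 10(i) to $G$ and $F$, and choose the member $h$ with the least estimate. It satisfies (13) with a larger constant. The expected cost is $\tilde O(K\Psi(\delta))=\tilde O(\delta m)$.

Return the classifier that equals $h$ on $G$ and $\hat f$ elsewhere. By (11) and (13), its excess error is $O(\varepsilon)$.

The three stages use $\tilde O(\delta m)$ labels in expectation. Stop the algorithm if it exceeds $100$ times this bound, which happens with probability at most $0.01$. The replacement of averages contributes at most $0.01$ to the failure probability, Stage 2 at most $0.02$, and the estimates $O(\varepsilon\ell)$. The total is below $0.05$. The number of points drawn is bounded in advance, so Lemma 8 gives
$$\Lambda(C\varepsilon)=\tilde O(\delta m)=\tilde O\Big(\varepsilon^\sigma\big(\mathcal M(\varepsilon)+\varepsilon^{\alpha-2}\big)\Big).$$
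The statement for nondegenerate classes follows from Lemma 5(ii). This proves Theorem 2. ∎
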